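\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A perturbation bound of optimal order for the matrix equation
$X-\sum\limits_{i=1}^{m}A_{i}^*X^{p_{i}}A_{i}=Q$ with $0<p_i<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sensitivity of the positive definite solution of $X-\sum_{i=1}^{m}A_{i}^*X^{p_{i}}A_{i}=Q$, where $0<p_{i}<1$ and $Q$ is positive definite. An explicit bound for the relative error in the spectral norm is proved. It requires no knowledge of the solution and no smallness of the coefficients or of their perturbations, provided that the perturbed right-hand side is positive definite. A matching lower bound is also proved. Together they determine the worst case of $\log(1+\|\Delta X\|/\|X\|)$, over matrices of all orders with given norm bounds and a given lower bound for the solutions, up to a factor depending only on $m$ and the exponents. The worst-case condition number is determined in the same sense, and a residual bound of optimal order is obtained for approximate solutions whose residual is at most $Q$. Three examples illustrate the results.
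\end{abstract}

\begin{keyword}
nonlinear matrix equation \sep positive definite solution \sep perturbation bound \sep backward error \sep condition number
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper is concerned with the nonlinear matrix equation
\begin{equation}\label{eq:main}
X-\sum_{i=1}^{m}A_{i}^*X^{p_{i}}A_{i}=Q,\qquad 0<p_i<1,
\end{equation}
in which $A_1,\dots,A_m$ are complex matrices of order $n$ and $Q$ is positive definite. Equations of this type occur in the block factorization of structured linear systems, and related equations occur in control theory and filtering; see \cite{Li} and the references there.

Duan, Liao and Tang \cite{DLT} showed that Eq.~(\ref{eq:main}) has exactly one positive definite solution. Lim \cite{Lim} obtained this solution as the fixed point of a strict contraction in Thompson's metric. Perturbation estimates for $m=1$ are due to Boneva, Konstantinov and Petkov \cite{BKP} and to Jia and Gao \cite{JG}. For several terms, estimates based on Lyapunov majorants, on the spectral norm and on Thompson's metric can be found in \cite{KPPA,DWL}, and in \cite{DPD} for $Q=0$.

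Our starting point is the bound of Li \cite[Theorem 4.1]{Li} for $\|\Delta X\|/\|X\|$. Its attraction is that it involves only $\|A_i\|$, $\|\Delta A_i\|$, $\|\Delta Q\|$ and a computable number $\beta$ with $X\ge\beta I$. However, it needs small perturbations and, essentially, the condition $\sum_i(1-p_i)\beta^{p_i-1}\|A_i\|^2<1$. Moreover, Berzig and Karap{\i}nar \cite{BK} gave a counterexample to Li's perturbation estimate (see also Example \ref{ex1}). A valid bound of the same kind follows from the contraction principle in the spectral norm, but again only for small coefficients (Remark \ref{rem:small}). Thompson's metric needs no smallness, but the Thompson distance between the two solutions cannot be bounded in terms of these data at all (Remark \ref{rem:thompson}).

We prove a bound in terms of such data that holds for coefficients and perturbations of every size, as long as the perturbed right-hand side is positive definite. We also show that the resulting bound for $\log(1+\|\Delta X\|/\|X\|)$ is the best one valid for all $n$, up to a factor depending only on $m$ and the exponents. For instance, let $m=1$, $p_1=p$, $Q\ge I$ and $\Delta Q=0$, let $A_1$ and $A_1+\Delta A_1$ have norm at most $a$, where $a\ge1$, and let $\|\Delta A_1\|\le\varepsilon\le2a$. Then the worst case of $\log(1+\|\Delta X\|/\|X\|)$ lies between two positive multiples, depending only on $p$, of
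\[
\frac{\log(1+z)\log(e+z)}{\log(ea)},\qquad z=\varepsilon a^{p/(1-p)} .
\]
Thus the worst-case condition number grows like $a^{p/(1-p)}/\log a$, although for scalar equations with coefficient $a$ it decays like $1/a$. We are not aware of an earlier bound with these properties. Our constants are not optimized, and for small coefficients the elementary estimate of Remark \ref{rem:small} has a better one.

Section 2 collects the lemmas that we use. Section 3 contains the main tool, a comparison theorem for the solution of Eq.~(\ref{eq:main}). The perturbation bound and its optimality are proved in Section 4. Sections 5 and 6 treat the backward error and the condition number, and Section 7 gives examples.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\tr$ is the trace, and $\lambda_{\min}$ is the smallest eigenvalue. Inequalities between Hermitian matrices refer to the L\"owner order. We put
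\[
p=\max_i p_i,\qquad p_*=\min_i p_i,\qquad \gamma=\frac1{1-p}.
\]
The letter $C$ stands for positive constants that depend only on $m$ and $p_1,\dots,p_m$.

\section{Preliminaries}
\begin{lemma}\label{lem:exist}
Eq.~(\ref{eq:main}) has a unique positive definite solution $X$ \textup{\cite{DLT,Lim}}. It satisfies \textup{\cite[Theorem 3.3]{Li}}
\begin{equation}\label{eq:beta}
\lambda_{\min}(X)\ge\lambda_{\min}(Q)+\sum_{i=1}^m\lambda_{\min}(A_i^*A_i)\,\lambda_{\min}(Q)^{p_i}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:HP}
\textup{\cite{Bhatia,HP}.} For $0\le q\le1$ the map $Z\mapsto Z^q$ is monotone and concave on the positive semidefinite matrices (with $Z^0=I$). If $Z_i>0$ and $\sum_iT_i^*T_i\le I$, then
\[
\sum_iT_i^*Z_i^qT_i\le\Big(\sum_iT_i^*Z_iT_i\Big)^q .
\]
\end{lemma}

\begin{lemma}\label{lem:D}
Let $X>0$ and $0<q<1$, and let $\mathbf D$ be the Fr\'echet derivative of $Z\mapsto Z^q$ at $X$.
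\begin{enumerate}
\item[(i)] $\mathbf D$ preserves positive semidefiniteness, $\tr(V\,\mathbf DH)=\tr(H\,\mathbf DV)$ for Hermitian $V$ and $H$, and $\mathbf D(X^\theta)=qX^{q-1+\theta}$ for real $\theta$.
\item[(ii)] If $Y>0$ and $V\ge0$, then
\[
\tr(VY^q)\le\big(\tr(VX^q)\big)^{1-q}\big(q^{-1}\tr(Y\,\mathbf DV)\big)^q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) can be read off from the standard formula \cite{Bhatia}
\[
\mathbf DH=\frac{\sin q\pi}{\pi}\int_0^\infty(\lambda I+X)^{-1}H(\lambda I+X)^{-1}\lambda^q\,d\lambda .
\]
By concavity, $Z^q\le X^q+\mathbf D(Z-X)$ for $Z>0$. The choice $Z=Y/\lambda$ gives
\[
Y^q\le(1-q)\lambda^qX^q+\lambda^{q-1}\mathbf DY,\qquad\lambda>0 .
\]
Multiply by $V$, take the trace, and take the infimum over $\lambda$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:GM}
Let $\nu$ be a probability measure, and let $f_1,f_2$ be positive measurable functions, bounded and bounded away from zero. Then
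\[
\exp\int\log f_1\,d\nu+\exp\int\log f_2\,d\nu\le\exp\int\log(f_1+f_2)\,d\nu .
\]
\end{lemma}
\begin{proof}
This classical inequality follows by adding Jensen's inequalities $\exp\int\log\frac{f_k}{f_1+f_2}\,d\nu\le\int\frac{f_k}{f_1+f_2}\,d\nu$ for $k=1,2$.
\end{proof}

We shall also use, without comment, that $\log(1+\lambda y)\le\lambda\log(1+y)$ for $\lambda\ge1$ and $y\ge0$, and that the inequality is reversed for $0\le\lambda\le1$.

\section{A comparison theorem for the solution of Eq.~(\ref{eq:main})}
In this section we estimate from above a matrix that almost satisfies Eq.~(\ref{eq:main}). The defect is measured by a \emph{gauge}. By this we mean a function $S:[0,\infty)^2\to[0,\infty)$ that is continuous, concave, positively homogeneous of degree one and nondecreasing in each variable, with $S(u,0)=0$. For $x>0$ and $t\ge0$ put
\[
g(x,t)=\max\{u\ge0:\ u\le x+\gamma S(u,t)\}.
\]
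The maximum exists because $S(u,t)/u=S(1,t/u)\to0$ as $u\to\infty$. By continuity,
\begin{equation}\label{eq:g}
g(x,t)=x+\gamma S(g(x,t),t).
\end{equation}
In particular $g(x,t)\ge x=g(x,0)$. A gauge is superadditive, so $g$ is superadditive. It is also positively homogeneous and nondecreasing in each variable.

\begin{theorem}\label{thm:comp}
Let $X\ge I$ satisfy Eq.~(\ref{eq:main}), where $Q$ need only be positive semidefinite. Let $r\ge1$ satisfy $\sum_i\|A_i\|^2r^{p_i-1}\le1$. Suppose that $Y>0$ and that, for some gauge $S$,
\begin{equation}\label{eq:defect}
\tr\Big[P\Big(Y-Q-\sum_{i=1}^mA_i^*Y^{p_i}A_i\Big)\Big]\le S\big(\tr(PY),\tr P\big)\quad\text{for all }P\ge0 .
\end{equation}
Then, for every unit vector $v$ and every $\mu\ge v^*Xv$,
\begin{equation}\label{eq:comp}
\mu+v^*(Y-X)v\le\exp\int_0^1\log g\big(\mu,\min\{\mu,r^s\}\big)\,ds .
\end{equation}
\end{theorem}

\begin{proof}
We prove a family of inequalities indexed by $s\in(0,1]$, in which the members with indices $p_1s,\dots,p_ms$ imply the member with index $s$. The argument is closed by the device $\Lambda\le\Lambda^p$, familiar from the theory of concave operators and from the contraction argument of \cite{Lim}.

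\emph{Step 1: the majorants.} For $x>0$, $y\ge0$ and $0\le\tau\le1$ let
\[
G_\tau(x,y)=g\big(x,\min\{x,r^{-\tau}y\}\big).
\]
This function is nonincreasing in $\tau$, nondecreasing in $y$ and superadditive in $(x,y)$, and $x\le G_\tau(x,y)\le g(1,1)x$. For $0<s\le1$ define
\begin{align*}
B_s(x,y)&=\exp\Big(\frac1s\int_0^s\log G_\tau(x,y)\,d\tau\Big),\\
W_s(x,y)&=x^{1-p}B_{ps}(x,y)^p=x\exp\Big(\frac1s\int_0^{ps}\log\frac{G_\tau(x,y)}x\,d\tau\Big).
\end{align*}
By Lemma \ref{lem:GM}, $B_s$ and $W_s$ are superadditive. Both are nondecreasing in $y$ and equal to $x$ at $y=0$. Since $G_\tau\ge x$ and $p_i\le p$,
\begin{equation}\label{eq:BW1}
x^{1-p_i}B_{p_is}(x,y)^{p_i}\le W_s(x,y).
\end{equation}
Since $G_\tau\ge G_s$ for $\tau\le s$, we also have
\begin{equation}\label{eq:BW2}
B_s\ge G_s,\qquad B_s=W_s\exp\Big(\frac1s\int_{ps}^s\log\frac{G_\tau}x\,d\tau\Big)\ge W_s\Big(\frac{G_s}x\Big)^{1-p}.
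\end{equation}

For $P\ge0$ write $x(P)=\tr(PX)$ and $y_s(P)=r^s\tr(PX^{1-s})$. Let $\Lambda$ be the smallest number in $[1,\infty)$ such that
\begin{equation}\label{eq:Lambda}
\tr(PY)\le\Lambda\,B_s\big(x(P),y_s(P)\big)\quad\text{for all }s\in(0,1]\text{ and all nonzero }P\ge0 .
\end{equation}
It exists because $Y\le\|Y\|X$ and $B_s(x,y)\ge x$. We shall show that (\ref{eq:Lambda}) remains true with $\Lambda^p$ in place of $\Lambda$. Fix $s$ and $P$, and abbreviate
\[
x=x(P),\qquad y=y_s(P),\qquad u=\tr(PY),\qquad t=\tr P .
\]

\emph{Step 2: the unperturbed terms.} Let $\mathbf D_i$ be the derivative of $Z\mapsto Z^{p_i}$ at $X$, and put $P_i=p_i^{-1}\mathbf D_i(A_iPA_i^*)\ge0$. Indices with $A_iPA_i^*=0$ contribute nothing to the traces below and are omitted. By Lemma \ref{lem:D}(i),
\begin{align*}
x_i&:=x(P_i)=\tr(PA_i^*X^{p_i}A_i)>0,\\
y_i&:=y_{p_is}(P_i)=r^{p_is}\tr\big(PA_i^*X^{p_i(1-s)}A_i\big).
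\end{align*}
Hence $x=x_0+\sum_ix_i$, where $x_0=\tr(PQ)\ge0$. Apply Lemma \ref{lem:HP} with $T_i=r^{(p_i-1)/2}A_i$, $Z_i=(X/r)^{p_i}$ and $q=1-s$. The assumption on $r$ gives $\sum_iT_i^*T_i\le I$, and so
\[
\sum_ir^{p_is}A_i^*X^{p_i(1-s)}A_i=r\sum_iT_i^*Z_i^{1-s}T_i
\le r\Big(r^{-1}\sum_iA_i^*X^{p_i}A_i\Big)^{1-s}\le r^sX^{1-s}.
\]
Therefore $\sum_iy_i\le y$. Next we use Lemma \ref{lem:D}(ii) with $V=A_iPA_i^*$, then (\ref{eq:Lambda}) for $P_i$ and $p_is$, and then (\ref{eq:BW1}):
\[
\tr(PA_i^*Y^{p_i}A_i)\le x_i^{1-p_i}\big(\tr(P_iY)\big)^{p_i}\le\Lambda^pW_s(x_i,y_i).
\]
Summation over $i$, together with the properties of $W_s$, gives
\[
\tr\Big[P\Big(Q+\sum_iA_i^*Y^{p_i}A_i\Big)\Big]\le\Lambda^p\Big(x_0+\sum_iW_s(x_i,y_i)\Big)\le\Lambda^pW_s(x,y).
\]
By (\ref{eq:defect}) it follows that
\begin{equation}\label{eq:step}
u\le\Lambda^pW_s(x,y)+S(u,t).
\end{equation}

\emph{Step 3: the defect.} Since $X\ge I$, we have $t\le t':=\min\{x,r^{-s}y\}$. Let $G=G_s(x,y)=g(x,t')$. If $u\le G$, then $u\le B_s(x,y)$ by (\ref{eq:BW2}). If $u>G$, then (\ref{eq:g}) yields
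\[
\frac{S(u,t)}u=S(1,t/u)\le S(1,t'/G)=(1-p)\Big(1-\frac xG\Big).
\]
In this case (\ref{eq:step}) and the arithmetic-geometric mean inequality give
\[
\Lambda^pW_s(x,y)\ge u\Big(p+(1-p)\frac xG\Big)\ge u\Big(\frac xG\Big)^{1-p}.
\]
By (\ref{eq:BW2}), $u\le\Lambda^pB_s(x,y)$ in both cases. Hence $\Lambda\le\Lambda^p$, that is, $\Lambda=1$.

Finally take $s=1$ and $P=vv^*$, so that $x=v^*Xv$ and $y=r$. Then
\[
\mu+v^*(Y-X)v\le B_1(x,r)+(\mu-x)\le B_1(\mu,r)
\]
by superadditivity. The substitution $s=1-\tau$ turns this into (\ref{eq:comp}).
\end{proof}

\section{Perturbation bounds for Eq.~(\ref{eq:main})}
Let $X$ be the positive definite solution of Eq.~(\ref{eq:main}), and let $\widetilde X$ be that of
\begin{equation}\label{eq:pert}
\widetilde X-\sum_{i=1}^m\widetilde A_i^*\widetilde X^{p_i}\widetilde A_i=\widetilde Q,\qquad\widetilde Q>0 .
\end{equation}
Write $\Delta X=\widetilde X-X$, $\Delta A_i=\widetilde A_i-A_i$ and $\Delta Q=\widetilde Q-Q$. Choose numbers $\beta,a_i>0$ and $\varepsilon_0,\varepsilon_i\ge0$ such that
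\begin{equation}\label{eq:class}
X,\widetilde X\ge\beta I,\qquad\|A_i\|,\|\widetilde A_i\|\le a_i,\qquad\|\Delta A_i\|\le\varepsilon_i,\qquad\|\Delta Q\|\le\varepsilon_0 .
\end{equation}
Such a choice is always possible and needs no knowledge of the solutions, since (\ref{eq:beta}) applies to both equations. Define
\begin{equation}\label{eq:r}
\begin{gathered}
\alpha_i=\beta^{(p_i-1)/2}a_i,\qquad\delta_i=\beta^{(p_i-1)/2}\varepsilon_i,\qquad\delta_0=\varepsilon_0/\beta,\\
r=\min\Big\{x\ge1:\ \sum_{i=1}^m\alpha_i^2x^{p_i-1}\le1\Big\},
\end{gathered}
\end{equation}
and, for $x>0$,
\[
\sigma_i(x)=\delta_ix^{p_i/2}\min\{1,\alpha_ix^{p_i/2}\},\qquad\sigma(x)=\frac{\delta_0}2+\sum_{i=1}^m\sigma_i(x).
\]
For $m=1$ we have $r=\max\{1,\alpha_1^{2/(1-p)}\}$.

Replacing $X,Q,A_i$ by $X/\beta$, $Q/\beta$, $\beta^{(p_i-1)/2}A_i$, and likewise in (\ref{eq:pert}), preserves both equations and all relative errors. In the proofs we therefore assume that $\beta=1$, $a_i=\alpha_i$ and $\varepsilon_i=\delta_i$.

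The next theorem takes the place of \cite[Theorem 4.1]{Li}. It imposes no condition on the numbers in (\ref{eq:class}).

\begin{theorem}\label{thm:upper}
Let (\ref{eq:class}) hold, and put
\[
J=2\int_0^1\arsinh\big(\gamma\,\sigma(r^s)\big)\,ds,\qquad\xi=J\min\{\gamma,\,e^{p\gamma J}\}.
\]
Then
\begin{equation}\label{eq:upper}
\frac{\|\Delta X\|}{\|X\|}\le\frac{\|\Delta X\|}{\min\{\|X\|,\|\widetilde X\|\}}\le e^\xi-1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu$ be the smaller and $N$ the larger of $\|X\|$ and $\|\widetilde X\|$, and put $\rho=1+\|\Delta X\|/\mu$. Then $N\le\rho\mu$, and we must show that $\log\rho\le\xi$. The hypotheses and this conclusion are symmetric in the two equations. So we may assume that $v^*\Delta Xv=\|\Delta X\|$ for some unit vector $v$. Then $v^*Xv\le v^*\widetilde Xv$, and hence $v^*Xv\le\mu$.

We first verify (\ref{eq:defect}) for $Y=\widetilde X$. Given $P\ge0$, let $u=\tr(P\widetilde X)$, $t=\tr P$ and
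\[
w_i=\|\widetilde X^{p_i/2}A_iP^{1/2}\|_F,\qquad\widetilde w_i=\|\widetilde X^{p_i/2}\widetilde A_iP^{1/2}\|_F .
\]
By (\ref{eq:pert}), the left side of (\ref{eq:defect}) equals $\tr(P\Delta Q)+\sum_i(\widetilde w_i^2-w_i^2)$. We have
\[
\widetilde w_i^2-w_i^2\le2\widetilde w_i(\widetilde w_i-w_i),\qquad
\widetilde w_i-w_i\le\delta_i\sqrt{N^{p_i}t},\qquad
\widetilde w_i\le\min\big\{\sqrt u,\ \alpha_i\sqrt{N^{p_i}t}\big\},
\]
where $\widetilde w_i\le\sqrt u$ follows from (\ref{eq:pert}). Thus (\ref{eq:defect}) holds with the gauge
\[
S(u,t)=\delta_0t+2\sum_{i=1}^m\delta_i\min\big\{\sqrt{N^{p_i}ut},\ \alpha_iN^{p_i}t\big\}.
\]
Theorem \ref{thm:comp} and the homogeneity of $g$ now give
\begin{equation}\label{eq:rho}
\log\rho\le\int_0^1\log h_s\,ds,\qquad h_s=g(1,t_s),\quad t_s=\min\{1,r^s/\mu\}.
\end{equation}

It remains to eliminate $N$ and $\mu$. Since $t_s\le1$,
\[
N^{p_i}t_s\le\rho^p(\mu t_s)^{p_i}\le\rho^pr^{sp_i}.
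\]
Define $\theta_s\ge1$ by $h_s=1+\rho^p(\theta_s-1)$. Then $h_s\le\rho^p\theta_s$, and (\ref{eq:g}) gives
\[
\rho^p(\theta_s-1)=\gamma S(h_s,t_s)\le2\gamma\rho^p\sqrt{\theta_s}\,\sigma(r^s).
\]
This says that $\sinh(\frac12\log\theta_s)\le\gamma\sigma(r^s)$. Hence $\int_0^1\log\theta_s\,ds\le J$. Furthermore,
\[
\log h_s\le p\log\rho+\log\theta_s\qquad\text{and}\qquad\log h_s\le\rho^p\log\theta_s .
\]
Inserting the first estimate in (\ref{eq:rho}) yields $\log\rho\le\gamma J$. Inserting the second then yields $\log\rho\le\rho^pJ\le e^{p\gamma J}J$.
\end{proof}

Next we show that the bound is of optimal order for all values of the data. Since $\|\Delta A_i\|\le2a_i$ always holds, nothing is lost by assuming $\varepsilon_i\le2a_i$.

\begin{theorem}\label{thm:sharp}
Let $\beta>0$, $a_i>0$, $\varepsilon_0\ge0$ and $0\le\varepsilon_i\le2a_i$. Let $\Omega$ be the supremum of $\|\Delta X\|/\|X\|$ over all $n$ and all pairs of equations (\ref{eq:main}), (\ref{eq:pert}) that satisfy (\ref{eq:class}). Put
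\[
z=\sum_{i=1}^m\sigma_i(r),\qquad\Psi=\log(1+\delta_0)+\frac{\log(1+z)\log(e+z)}{\log(er)} .
\]
Then, with $C$ depending only on $m$ and $p_1,\dots,p_m$,
\begin{equation}\label{eq:sharp}
C^{-1}\Psi\le\log(1+\Omega)\le\xi\le\frac{24\gamma^2}{p_*}\,\Psi .
\end{equation}
The first inequality remains true if one admits only real matrices of order $n\le3+\gamma\log\log(er)$ with $Q,\widetilde Q\ge\beta I$.
\end{theorem}

\begin{proof}
The middle inequality is Theorem \ref{thm:upper}. For the other two we note that
\begin{equation}\label{eq:scale}
(x/r)^p\,\sigma_i(r)\le\sigma_i(x)\le(x/r)^{p_*/2}\,\sigma_i(r),\qquad0<x\le r .
\end{equation}

\emph{The last inequality.} For $0\le s\le1$, (\ref{eq:scale}) gives
\begin{equation}\label{eq:decay}
\sum_{i=1}^m\sigma_i(r^{1-s})\le zr^{-p_*s/2}\le2z\,(er)^{-p_*s/2}.
\end{equation}
Since $\arsinh(\gamma y)\le\log(1+2\gamma y)\le2\gamma\log(1+y)$, it follows that
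\begin{align*}
\xi\le\gamma J&\le4\gamma^2\Big(\log(1+\delta_0)+2\int_0^\infty\log\big(1+z(er)^{-p_*s/2}\big)\,ds\Big)\\
&=4\gamma^2\Big(\log(1+\delta_0)+\frac4{p_*\log(er)}\int_0^z\frac{\log(1+t)}t\,dt\Big).
\end{align*}
The last integrand is at most $(1+\log(1+t))/(1+t)$. So the integral is at most $\frac32\log(1+z)\log(e+z)$, as required.

\emph{The first inequality.} The scalar example $A_i=\widetilde A_i=0$, $Q=1$, $\widetilde Q=1+\delta_0$ shows that $\Omega\ge\delta_0$. It therefore suffices to bound $\log(1+\Omega)$ from below by $C^{-1}$ times the second term of $\Psi$. We use weighted shifts. The perturbation enters at a small eigenvalue of $X$ through a large one, and is then passed along a chain to the largest eigenvalue.

\emph{(a) Parameters.} Choose $i$ with $\sigma_i(r)\ge z/m$, and choose $j$ for which $\alpha_j^2r^{p_j-1}$ is largest. Put $r_0=\max\{1,\alpha_j^{2/(1-p_j)}\}$. We have $\alpha_j^2r^{p_j-1}\le1$. If $r>1$, the sum in (\ref{eq:r}) equals $1$ at $x=r$, so that $r^{1-p_j}\le m\alpha_j^2$. In all cases, therefore, $r_0\le r\le m^\gamma r_0$. Let
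\[
s=\min\Big\{1,\frac{\log(e+z)}{\log(er)}\Big\},\qquad\mu=r_0^{1-s}\in[1,r].
\]
From $\delta_\ell\le2\alpha_\ell$ and $\alpha_\ell^2r^{p_\ell}\le r$ we get $z\le2m\sqrt r$. Hence $\log(e+z)\le\log(e+2m)\log(er)$, and
\begin{equation}\label{eq:s}
s\ge\frac{\log(e+z)}{\log(e+2m)\log(er)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:mu}
r/\mu\le m^\gamma r^s\le m^\gamma(e+z)\le em^\gamma(1+z).
\end{equation}
By (\ref{eq:scale}) and $1+p\gamma=\gamma$, this gives $\sigma_i(\mu)\ge e^{-1}m^{-\gamma}z(1+z)^{-p}$. Since $1+z(1+z)^{-p}\ge(1+z)^{1-p}$, we obtain
\begin{equation}\label{eq:sigmamu}
\log\big(1+\sigma_i(\mu)\big)\ge\frac{1-p}{em^\gamma}\log(1+z).
\end{equation}

If $r_0=1$, let $K=0$. Otherwise let $K$ be the least nonnegative integer with $p_j^K\le s$. In both cases $p_j^K\ge p_js$. Also $K\le1+\gamma\log\log(er)$, because $s\ge1/\log(er)$ and $\log(1/p_j)\ge1-p$. If $K=0$, then $\mu=1$. If $K\ge1$, then $\alpha_j>1$ and $\log\log(er)\le\log r\le\gamma m\alpha_j^2$, so that
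\begin{equation}\label{eq:K}
K\le(1+\gamma^2m)\,\alpha_j^2 .
\end{equation}

\emph{(b) The equations.} Put
\[
w=\tfrac12\min\{1,\alpha_i\mu^{p_i/2}\},\qquad b=w\mu^{-p_i/2},\qquad\widetilde b=b+\delta_i/4 .
\]
Then $b\le\widetilde b\le\alpha_i$ and $(\widetilde b^2-b^2)\mu^{p_i}\ge\sigma_i(\mu)/4$. Let $n=K+2$, number the rows and columns $0,\dots,K+1$, and let $E_{k,l}$ be the matrix units. Take
\[
Q=\widetilde Q=\diag(\mu,\,2-w^2,\,1,\dots,1)\ge I .
\]
Starting from zero matrices $A_1,\dots,A_m$, add $bE_{0,1}$ to $A_i$, and add $\alpha_j\sum_{k=1}^KE_{k,k+1}$ to $A_j$; the case $i=j$ is allowed. Define the $\widetilde A_\ell$ in the same way with $\widetilde b$ in place of $b$. All these matrices are weighted shifts, and (\ref{eq:class}) holds. Direct substitution shows that
\[
X=\diag(\mu,x_1,\dots,x_{K+1}),\qquad\widetilde X=\diag(\mu,\widetilde x_1,\dots,\widetilde x_{K+1}),
\]
where
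\begin{equation}\label{eq:chain}
x_1=2,\qquad\widetilde x_1\ge2+\frac{\sigma_i(\mu)}4,\qquad x_{k+1}=1+\alpha_j^2x_k^{p_j},\qquad\widetilde x_{k+1}=1+\alpha_j^2\widetilde x_k^{\,p_j}.
\end{equation}

\emph{(c) The error.} Suppose that $K\ge1$. Then $x_2>x_1$, so the $x_k$ increase. Since $\alpha_j^2=r_0^{1-p_j}$, induction gives $x_{k+1}\ge r_0^{1-p_j^k}$, and in particular $x_{K+1}\ge\mu$. Thus $\|X\|=x_{K+1}\ge\mu$, and this is also true for $K=0$. By the arithmetic-geometric mean inequality, for $1\le k\le K$,
\[
\frac{\widetilde x_{k+1}}{x_{k+1}}=\frac1{x_{k+1}}+\Big(1-\frac1{x_{k+1}}\Big)\Big(\frac{\widetilde x_k}{x_k}\Big)^{p_j}\ge\Big(\frac{\widetilde x_k}{x_k}\Big)^{p_j(1-1/x_{k+1})} .
\]
Here $1-1/x_{k+1}\ge(1+\alpha_j^{-2})^{-1}\ge\exp(-\alpha_j^{-2})$. Using $p_j^K\ge p_js$ and (\ref{eq:K}), we find
\begin{equation}\label{eq:transfer}
\log\frac{\widetilde x_{K+1}}{x_{K+1}}\ge p_j\,e^{-1-\gamma^2m}\,s\,\log\frac{\widetilde x_1}{x_1}.
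\end{equation}
The left side is at most $\log(1+\|\Delta X\|/\|X\|)$, and $\log(\widetilde x_1/x_1)\ge\frac18\log(1+\sigma_i(\mu))$. Together with (\ref{eq:s}) and (\ref{eq:sigmamu}), this completes the proof.
\end{proof}

\begin{rem}
Under the assumptions of Theorem \ref{thm:sharp}, if $\xi\le1$, then $e^\xi-1\le2\xi\le C\,\Omega$. So whenever $\xi\le1$, the bound (\ref{eq:upper}) itself is within a factor $C$ of the best bound that uses only (\ref{eq:class}).
\end{rem}

\begin{rem}\label{rem:thompson}
The argument in \cite{Li} passes through $\|X^{-1/2}\Delta XX^{-1/2}\|$, and the contraction argument of \cite{Lim} controls the Thompson distance $\|\log(X^{-1/2}\widetilde XX^{-1/2})\|$. Theorem \ref{thm:upper} cannot be obtained by bounding either quantity. Indeed, let $\varepsilon_i>0$, and use the matrices of part (b) with $K=0$ and an arbitrary $\mu\ge1$. They satisfy (\ref{eq:class}), while
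\[
\|X^{-1/2}\Delta XX^{-1/2}\|\ge\sigma_i(\mu)/8\to\infty\qquad(\mu\to\infty).
\]
Even for $\mu=r$, with $i$ as in part (a), the Thompson distance is at least $C^{-1}\log(1+z)$. The second term of $\Psi$ has the additional factor $\log(e+z)/\log(er)$.
\end{rem}

\begin{rem}\label{rem:small}
Suppose that $\kappa=\sum_ip_i\alpha_i^2<1$. For $\beta=1$ we have $\|\widetilde X^{p_i}-X^{p_i}\|\le p_i\|\Delta X\|$ by \cite[Section X.3]{Bhatia}. Subtracting Eq.~(\ref{eq:main}) from Eq.~(\ref{eq:pert}) then gives the standard contraction estimate
\[
\frac{\|\Delta X\|}{\|X\|}\le\frac{\delta_0+2\sum_i\alpha_i\delta_i}{1-\kappa}.
\]
If $\sum_i\alpha_i^2\le1$, then $r=1$, and (\ref{eq:upper}) gives to first order the same expression with $p$ in place of $\kappa\le p$. In that range the contraction estimate is preferable, by a factor of at most $\gamma$ to first order. It blows up as $\kappa\to1$ and is not available for $\kappa\ge1$, whereas (\ref{eq:upper}) is of optimal order throughout.
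\end{rem}

\section{Backward error for Eq.~(\ref{eq:main})}
Theorem \ref{thm:comp} also bounds the error of an approximate solution $\widetilde X>0$ by its residual
\[
R(\widetilde X)=Q+\sum_{i=1}^mA_i^*\widetilde X^{p_i}A_i-\widetilde X .
\]
In contrast to \cite[Theorem 5.1]{Li}, the coefficients are not restricted. The quotient $(r-1)/\log r$ is read as $1$ when $r=1$.

\begin{theorem}\label{thm:res}
Let $X,\widetilde X\ge\beta I$ with $\beta>0$, let $\|A_i\|\le a_i$, and define $r$ by (\ref{eq:r}). If $R(\widetilde X)\le Q$, then
\begin{equation}\label{eq:res}
\|\widetilde X-X\|\le\gamma\,\frac{r-1}{\log r}\,\|R(\widetilde X)\| .
\end{equation}
For all $\beta,a_i>0$, the factor in (\ref{eq:res}) is at most $C$ times the best factor that is valid for all $n$.
\end{theorem}
\begin{proof}
Let $\beta=1$ and $\delta=\|R(\widetilde X)\|$. The gauge $S(u,t)=\delta t$ has $g(x,t)=x+\gamma\delta t$, and (\ref{eq:defect}) holds for $Y=\widetilde X$. Theorem \ref{thm:comp} and Jensen's inequality give, for every unit vector $v$,
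\[
v^*(\widetilde X-X)v\le\gamma\delta\int_0^1r^s\,ds=\gamma\delta\,\frac{r-1}{\log r}.
\]
The matrix $\widetilde X$ satisfies Eq.~(\ref{eq:main}) with right-hand side $Q-R(\widetilde X)\ge0$. So the same argument applies with $X$ and $\widetilde X$ interchanged, and (\ref{eq:res}) follows.

For the last assertion, take the matrices $Q$ and $A_\ell$ from the proof of Theorem \ref{thm:sharp} with $z=0$, so that $s=1/\log(er)$. Let $\widetilde X$ solve the equation with the same $A_\ell$ and with right-hand side $Q+E_{1,1}$. Then $R(\widetilde X)=-E_{1,1}$, and (\ref{eq:chain}) holds with $\widetilde x_1=3$. By (\ref{eq:transfer}) and (\ref{eq:mu}),
\[
\|\widetilde X-X\|\ge x_{K+1}\log\frac{\widetilde x_{K+1}}{x_{K+1}}\ge C^{-1}\mu s\ge\frac{r}{Cem^\gamma\log(er)} .
\]
Finally, $r/\log(er)\ge(r-1)/(2\log r)$.
\end{proof}

\section{Condition number}
Let $\mathbf D_i$ be the derivative of $Z\mapsto Z^{p_i}$ at the solution $X$, and put $\mathbf MH=\sum_iA_i^*(\mathbf D_iH)A_i$. By Lemma \ref{lem:D}, $\mathbf M$ is order preserving and $\mathbf MX\le pX$. Hence $\mathbf M$ has norm at most $p$ with respect to the norm $\|X^{-1/2}HX^{-1/2}\|$ on Hermitian matrices, and $\mathbf I-\mathbf M$ is always invertible. By the implicit function theorem, $X$ is a smooth function of $A_1,\dots,A_m$ and $Q>0$.

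Following Rice \cite{Rice}, we fix weights $\varepsilon_0,\dots,\varepsilon_m\ge0$ and define
\[
c(X)=\lim_{t\to0+}\ \sup\Big\{\frac{\|\Delta X\|}{t\|X\|}:\ \|\Delta Q\|\le t\varepsilon_0,\ \|\Delta A_i\|\le t\varepsilon_i\Big\}.
\]
The quantities $\delta_0$, $r$, $\sigma$ and $z$ are formed with these weights as in Section 4.

\begin{theorem}\label{thm:cond}
Let $\beta,a_i>0$. If $X\ge\beta I$ and $\|A_i\|\le a_i$, then
\begin{equation}\label{eq:cond}
c(X)\le2\gamma\int_0^1\sigma(r^s)\,ds\le\gamma\delta_0+\frac{8\gamma}{p_*}\,\frac z{\log(er)} .
\end{equation}
Conversely, the supremum $c_*$ of $c(X)$ over all $n$ and all equations with $Q\ge\beta I$ and $\|A_i\|\le a_i$ satisfies
\[
c_*\ge C^{-1}\Big(\delta_0+\frac z{\log(er)}\Big).
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:upper} with $t\varepsilon_i$, $a_i+t\varepsilon_i$ and $\beta-O(t)$ in place of $\varepsilon_i$, $a_i$ and $\beta$. The number $r$ depends continuously on the $\alpha_i$. So $J/t$ and $(e^\xi-1)/t$ both tend to $2\gamma\int_0^1\sigma(r^s)\,ds$, which proves the first inequality in (\ref{eq:cond}). The second follows from (\ref{eq:decay}).

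The set of data with $Q\ge\beta I$ and $\|A_i\|\le a_i$ is convex. Join two of its points with $\|\Delta Q\|\le t\varepsilon_0$ and $\|\Delta A_i\|\le t\varepsilon_i$ by a segment. The solution $X(\tau)$, $0\le\tau\le1$, along this segment satisfies $\|X'(\tau)\|\le tc_*\|X(\tau)\|$. Gronwall's inequality gives $\log(1+\|\Delta X\|/\|X\|)\le tc_*$. For small $t$, Theorem \ref{thm:sharp} therefore yields
\[
tc_*\ge C^{-1}\Big(\log(1+t\delta_0)+\frac{\log(1+tz)\log(e+tz)}{\log(er)}\Big).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\begin{rem}
Let $m=1$, $\alpha_1\ge1$ and $\varepsilon_0=0$. Then $c_*$ lies between two positive multiples, depending only on $p$, of $\delta_1\alpha_1^{p/(1-p)}/\log(e\alpha_1)$.
\end{rem}

\section{Numerical examples}
The following examples can all be checked by hand.

\begin{example}\label{ex1}
Let $n=m=1$, $p=3/4$, $A_1=1$ and $Q=8$, so that $X=16$. If only $Q$ is perturbed, by a small $\varepsilon>0$, then
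\[
\Delta X/X=\varepsilon/10+O(\varepsilon^2).
\]
The hypotheses of \cite[Theorem 4.1]{Li} hold, and that theorem asserts the bound $\varepsilon/b_0+O(\varepsilon^2)$, where $b_0=\beta-\frac14\beta^{3/4}$ and $\beta=8+8^{3/4}$. Since $12.7<\beta<16$, we have $b_0>10.7$. So the asserted bound fails. None of the perturbation estimates of \cite{Li} has been used above.
\end{example}

\begin{example}
Let $n=m=1$, $A_1=1$ and $\beta=X$. Then $X>1$, $\alpha_1<1$ and $r=1$, and
\[
c(X)=\frac{\varepsilon_0+2\varepsilon_1X^p}{X-pX^p},\qquad2\gamma\int_0^1\sigma(r^s)\,ds=\frac{\varepsilon_0+2\varepsilon_1X^p}{(1-p)X}.
\]
As $Q\to0$ we have $X\to1$, and the ratio of these two numbers tends to $1$. Hence the constant $2\gamma$ in (\ref{eq:cond}) cannot be lowered.
\end{example}

\begin{example}
Let $m=1$, $p=1/2$, $\beta=1$, $a_1=2^{16}$, $\varepsilon_0=0$ and $\varepsilon_1=1$. Then $r=2^{64}$ and $\sigma(x)=x^{1/4}$ for $x\ge1$. For every $n$, every $Q\ge I$ and every $A_1$ with $\|A_1\|\le2^{16}$, Theorem \ref{thm:cond} gives
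\[
c(X)\le\frac{4(2^{16}-1)}{16\log2}<23637 .
\]
Now take $n=5$ and
\[
Q=\diag(2^{56},1,1,1,1),\qquad A_1=2^{-14}E_{0,1}+2^{16}(E_{1,2}+E_{2,3}+E_{3,4}).
\]
Neither \cite[Theorem 4.1]{Li} nor Remark \ref{rem:small} applies to this equation. Its solution is $X=\diag(2^{56},x_1,\dots,x_4)$, where $x_1=2$ and $x_{k+1}=1+2^{32}\sqrt{x_k}$, and $\|X\|=x_4>2^{56}$. Differentiating $\log x_4$ with respect to the entry $2^{-14}$ gives
\[
c(X)\ge2^{14}\cdot2^{-3}\prod_{k=2}^4\Big(1-\frac1{x_k}\Big)>2047 .
\]
So the bound is within a factor $12$ of the worst case here. By contrast, every scalar equation with $A_1=2^{16}$ has $c(X)\le4/A_1=2^{-14}$.
\end{example}

\end{document}
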